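\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bxo}{\bm{x}_o}
\newcommand{\bF}{\bm{F}}
\newcommand{\by}{\bm{y}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bhx}{\hat{\bm{x}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ASPo}{\mathrm{ASP}_o}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\mse}{\mathrm{mse}}

\begin{document}

\title{Annealed $\ell_0$ reconstruction at low density: Bayesian landscape \& local search with Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sparse signal can be reconstructed from few linear measurements by minimizing a squared error plus an $\ell_0$ penalty. Barbier et al.\ observed that message passing on this cost, with a slowly decreasing penalty, works almost down to the threshold of Bayes-optimal approximate message passing (AMP), although the cost does not use the law of the signal. We ask whether this is a property of the cost itself, and prove that it is for Gaussian matrices in the limit of low signal density. First, for any amplitude law of finite variance, we compute the lowest cost of a support with a given proportion of false entries. The result is the limit of the Bayesian replica potential. Second, we study descents that add or delete one index at a time while the penalty decreases slowly. Without noise, with high probability every such descent recovers a fixed $k$-sparse signal in dimension $N$ exactly from $(2+\eps)\kappa\log(N/k)+O_\eps(k)$ measurements, where $\kappa\le k$ is an explicit function of the amplitudes. At low density this is the Bayes-optimal AMP threshold to leading order. For Gaussian amplitudes it is about $0.214$ times the $\ell_1$ threshold. At almost every lower measurement rate, and at almost every rate with noise, every such descent reaches the error of Bayes-optimal AMP and then stalls, over any fixed range of penalties.
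\end{abstract}

\section{Introduction}

In compressed sensing one observes $M$ linear combinations $\by=\bF\bxo$ of the entries of a vector $\bxo\in\R^N$, only $k=\rho N$ of which are non-zero. For a Gaussian matrix $\bF$, exhaustive search finds $\bxo$ as soon as the rate $\alpha=M/N$ exceeds $\rho$. Known efficient methods need more. At small $\rho$, $\ell_1$ minimization requires $\alpha\sim2\rho\log(1/\rho)$, whatever the values of the non-zero entries \cite{DT}. Bayes-optimal (BO) approximate message passing, which is given the law of these entries, has a lower threshold \cite{KMSSZ,BM}.

Much work has tried to close this gap without being given the law, either by learning it \cite{KRFU} or by using a non-convex penalty \cite{Zheng,GSO,MRO}. Our starting point is the study by Barbier, Lucibello, Saglietti, Krzakala and Zdeborov\'a \cite{BLSKZ,BLSKZ2} of the cost $\|\by-\bF\bx\|^2+\lambda\|\bx\|_0$. They derive two survey propagation algorithms from a one-step replica symmetry breaking computation and run them while $\lambda$ is lowered slowly. The resulting threshold lies unexpectedly close to the BO one. This suggests a question. Is message passing responsible for the agreement, or is the BO threshold already present in the $\ell_0$ cost, so that any local descent would reach it?

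The closest rigorous results that we know leave the constant open. Gamarnik and Zadik \cite{GZ} proved an overlap gap for binary signals below a small multiple of $k\log N$ measurements, and the success of a local search above a large multiple. Descents with a decreasing $\ell_0$ penalty are established algorithms \cite{Soussen,Jiao}, and guarantees for such methods under restricted isometry conditions \cite{Jiao,Zhang} give the order $k\log(N/k)$. Orthogonal matching pursuit is known to succeed with $(2+\eps)k\log N$ measurements \cite{FR}. That unequal amplitudes help sequential decoders is known from ranked support detection \cite{FRG} and sparse superposition codes \cite{JB}. Low-density limits of the Bayesian problem were studied in \cite{RXZ,LBM,Takeuchi}.

We answer the question at low density, in two steps. In Sec.~\ref{sec:land} we show that the $\ell_0$ energy landscape and the Bayesian replica potential converge to the same function. In Sec.~\ref{sec:alg} we show that slow annealing makes the outcome of local search independent of how moves are chosen. Above the BO threshold, every annealed descent recovers a noiseless signal exactly. At almost every rate below it, every annealed descent stalls in the same state. The first statement comes from a non-asymptotic bound valid for any fixed signal. The second is proved over any fixed range of $\lambda$, that is, while the support has size $O(k)$.

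\section{The model}
\label{sec:model}

Let $\bxo$ be a fixed vector with entries $a_1,\dots,a_N$ and support $T$ of size $1\le k<N$. Put $\Lambda=\log(N/k)$. We observe
\[
\by=\bF\bxo+\sigma\bF_0 ,
\]
where $\bF_0$ and the columns $\bF_1,\dots,\bF_N$ of $\bF$ are independent $\mathcal N(0,I_M/M)$ vectors. In \cite{BLSKZ} one has $\sigma=0$ and variance $1/N$; the change of variance only rescales $\lambda$. We set $a_0=\sigma$ and $T_0=T\cup\{0\}$, so that the noise is an entry which can never be selected.

For $S\subset\{1,\dots,N\}$, let $\bhx(S)$ be the least-squares fit supported on $S$, and let $R(S)=\|\by-\bF\bhx(S)\|^2$. Minimizing the $\ell_0$ cost amounts to minimizing $R(S)+\lambda|S|$. We write $\lambda=e^{-u}$ and measure this energy in units of $\lambda$:
\[
\En_u(S)=e^uR(S)+|S| .
\]
The number of false entries and the missed power are
\[
f(S)=|S\setminus T|,\qquad m(S)=\sum_{i\in T_0\setminus S}a_i^2 .
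\]
The amplitudes enter through the two functions
\begin{align*}
\Sigma(\lambda)&=\sigma^2+\sum_{i\in T}a_i^2\,\one(a_i^2\le\lambda),\\
\Phi(v)&=e^v\sigma^2+\sum_{i\in T}\min(e^va_i^2,1).
\end{align*}
The last sum is the ideal risk of \cite{DJ}. We have $\Phi'(v)=e^v\Sigma(e^{-v})$ almost everywhere, and for every $S$
\begin{gather}
e^vm(S)+|S\cap T|=\Phi(v)+Y_v(S),\label{eq:Y}\\
Y_v(S)=\sum_{i\in T\setminus S}(e^va_i^2-1)_++\sum_{i\in S\cap T}(1-e^va_i^2)_+ .\nonumber
\end{gather}

By the \emph{low-density limit} we mean any sequence of problems with
\[
k\to\infty,\quad \frac Nk\to\infty,\quad \frac{M}{2k\Lambda}\to c>0,\quad \sigma^2=\Delta k,
\]
where $\Delta\ge0$ is fixed and the empirical law of $(a_i)_{i\in T}$ converges, weakly and in second moment, to that of a variable $X$ with $\Prob(X=0)=0$ and $\E X^2<\infty$. By a diagonal argument, results in this limit apply to i.i.d.\ signals when first $N\to\infty$ and then $\rho\to0$. They also apply to sublinear $k$. Define
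\begin{align*}
\varphi(v)&=\Delta e^v+\E\min(e^vX^2,1),\\
\psi(v)&=\varphi(v)-cv,\\
g(v)&=e^v\big(\Delta+\E[X^2\one(X^2\le e^{-v})]\big).
\end{align*}
Then $\psi'=g-c$ almost everywhere. The function $g$ is left-continuous, has only downward jumps, and vanishes at $-\infty$. Weak convergence gives $\Phi/k\to\varphi$ locally uniformly. Moreover,
\begin{equation}
\limsup\ \sup_{v\le u}\frac{e^v\Sigma(e^{-v})}{k}\le\sup_{v\le u}g(v)
\label{eq:sup}
\end{equation}
for finite $u$, and also for $u=\infty$ if $\Delta=0$. To see this, follow a subsequence of near-maximizers $v$. If it has a finite limit, use weak convergence. If it tends to $-\infty$, use the bound on the second moment. If it tends to $+\infty$ and $\Delta=0$, use $e^v\Sigma(e^{-v})\le|\{i\in T:a_i^2\le e^{-v}\}|=o(k)$.

When $\Delta=0$, the supremum of $g$ is
\[
c_*=\sup_{t>0}\ t^{-2}\,\E[X^2\one(|X|\le t)]\in(0,1].
\]
It equals $1$ for $X=\pm1$ and about $0.214$ for Gaussian $X$. When $\Delta>0$, the supremum is infinite. Set
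\[
v_c=\inf\{v:g(v)\ge c\},\qquad t_c=e^{-v_c/2}.
\]
We have $\sup_{v\le u}g(v)<c$ for every $u<v_c$, and $g(v_c)=c$ if $v_c<\infty$. Call $c$ \emph{regular} if $v_c<\infty$, $\Prob(|X|=t_c)=0$, and $g>c$ almost everywhere on some interval $(v_c,v_c+r)$.

Almost every $c<\sup g$ is regular. Indeed, $c\mapsto v_c$ is strictly increasing. Outside a countable set of $c$ it is therefore continuous, and $t_c$ is not an atom of $|X|$. For such $c$, left-continuity of $g$ shows that $\{g>c\}$ has positive measure in every right neighborhood of $v_c$. Finally, $g$ has locally bounded variation. By the coarea formula, for almost every $c$ the set $\{g>c\}$ is locally a finite union of intervals, up to a null set.

\section{Landscape analysis}
\label{sec:land}

The following theorem gives the lowest energy at a prescribed number of false entries. The landscapes at different values of $\lambda$ are all pieces of the single function $\psi$.

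\begin{theorem}\label{thm:land}
In the low-density limit, for every fixed $u$,
\[
\frac1k\min_{S:\,f(S)=\lfloor bk\rfloor}\En_u(S)\ \to\ cu+\psi(u-b/c)
\]
in probability, uniformly for $b$ in bounded subsets of $[0,\infty)$. The ground state energy divided by $k$ converges in probability to $cu+\min_{v\le u}\psi(v)$.
\end{theorem}

The proof rests on two lemmas. The first limits what false columns can achieve together. It is a first-moment bound in the spirit of \cite{GZ}, taken conditionally on the true columns.

\begin{lemma}\label{lem:good}
Let $0<\gamma\le2^{-8}$, $k\le n\le\gamma^2M/16$ and $0<\mu\le(1-2\gamma)M/(2\Lambda)$. Put $\zeta(S)=f(S)/\mu+\gamma$. With probability at least $1-3e^{-\gamma M/8}$, every $S$ with $f(S)\le n$ satisfies
\begin{gather}
R(S)\ge e^{-\zeta(S)}R(S\cap T),\label{eq:G1}\\
\|\bF_U^\top\bF_U-I\|\le8\sqrt{\zeta(S)}\quad\text{if }\zeta(S)\le1,\label{eq:G2}
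\end{gather}
where $U=S\cup T_0$. On this event, for all such $S$ and all $u$,
\begin{equation}
\En_u(S)\ge\Phi(v)+f(S)+Y_v(S)
\label{eq:LB}
\end{equation}
with $v=u-f(S)/\mu-12\sqrt\gamma$.
\end{lemma}

\begin{IEEEproof}
Fix $S$ with $f=f(S)\ge1$ and condition on the columns in $T_0$. We may assume $R(S\cap T)>0$. Projected orthogonally to the columns in $S\cap T$, the false columns span a uniformly random $f$-dimensional subspace. Hence $B=R(S)/R(S\cap T)$ has law $\mathrm{Beta}(p,f/2)$ with $p=(M-|S|)/2$.

Let $s=(1-2\gamma)M/2$, so that $p-s\ge\gamma M/2$ and $s\ge\mu\Lambda$. Since $B$ stochastically dominates a $\mathrm{Beta}(p,f)$ variable,
\[
\E B^{-s}\le\prod_{j=0}^{f-1}\frac{p+j}{p-s+j}\le\gamma^{-f}.
\]
By Markov's inequality, \eqref{eq:G1} fails for $S$ with probability at most $(k/(\gamma N))^fe^{-s\gamma}$. We sum over $S$ using $\sum_f\binom Nf(q/N)^f\le e^q$. The total is at most $2^ke^{k/\gamma-\gamma M/4}\le e^{-\gamma M/8}$.

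The singular values of $\bF_U$ lie within $\sqrt{|U|/M}+\sqrt\zeta\le2\sqrt\zeta$ of $1$, except with probability $2e^{-M\zeta/2}\le2(k/N)^fe^{-\gamma M/2}$ \cite[Thm.~II.13]{DS}. Summing over $S\setminus T$ proves \eqref{eq:G2}, except with probability $2e^{k-\gamma M/2}\le2e^{-\gamma M/8}$.

Taking $f=0$ in \eqref{eq:G2} gives
\begin{equation}
|R(A)-m(A)|\le8\sqrt\gamma\,m(A)\quad\text{for all }A\subset T.
\label{eq:true}
\end{equation}
With \eqref{eq:G1} this yields $R(S)\ge e^{-f/\mu-12\sqrt\gamma}m(S)$, and \eqref{eq:LB} follows from \eqref{eq:Y}.
\end{IEEEproof}

The second lemma says that this collective limit can be attained one column at a time, from any starting support. Greedy fitting of this kind also underlies the lossy compression scheme of \cite{VST}.

\begin{lemma}\label{lem:false}
Fix $\gamma\in(0,1)$ and $K>0$. In the low-density limit, with probability tending to one, for every $S$ with $|S|\le Kk$ there is $j\notin S\cup T$ such that
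\[
R(S\cup\{j\})\le\Big(1-\frac{1-\gamma}{ck}\Big)R(S).
\]
\end{lemma}

\begin{IEEEproof}
Fix $S$, condition on the columns in $S\cup T_0$, and assume $R(S)>0$. The relative decreases of $R$ produced by the other columns are independent copies of $Z^2/(Z^2+Q)$. Here $Z$ is standard normal and $Q$ is an independent chi-squared variable with $M-|S|-1$ degrees of freedom, so $\Prob(Q\le M)\ge1/2$. With $w=(1-\gamma)/(ck)$, each column succeeds with probability at least
\[
\tfrac12\,\Prob\Big(Z^2\ge\frac{wM}{1-w}\Big)=e^{-(1-\gamma+o(1))\Lambda}.
\]
There are eventually at least $N/2$ such columns. All of them fail with probability at most $\exp(-\frac k2e^{\gamma\Lambda/2})$. The number of sets $S$ is at most $e^{Kk\Lambda+k}$, and $\Lambda\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:land}]
Fix $\gamma$ and take $\mu=(1-2\gamma)M/(2\Lambda)$. Since $M/k\to\infty$, Lemma~\ref{lem:good} applies with $n$ any fixed large multiple of $k$. Letting $\gamma\to0$ after the low-density limit in \eqref{eq:LB} gives the lower bound $\varphi(u-b/c)+b$, which equals $cu+\psi(u-b/c)$.

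For the upper bound let $f=\lfloor bk\rfloor$ and $v=u-f/(ck)$. Start from $A=\{i\in T:e^va_i^2>1\}$, for which $Y_v(A)=0$, and apply Lemma~\ref{lem:false} $f$ times. By \eqref{eq:true} and \eqref{eq:Y}, the resulting support has
\[
\En_u(S)\le(1+8\sqrt\gamma)\,e^{\gamma f/(ck)}\,\Phi(v)+f .
\]
Again let $\gamma\to0$. Both bounds are uniform for bounded $b$. Only bounded $b$ matter for the ground state, because $\En_u(S)\ge f(S)$.
\end{IEEEproof}

We now identify $\psi$ on the Bayesian side. Let $X_\rho$ equal $X$ with probability $\rho$ and $0$ otherwise, and put $\Lambda=\log(1/\rho)$ and $\alpha=2c\rho\Lambda$. The state evolution of AMP \cite{BM} is the map
\[
\tau^2\mapsto\big(\Delta\rho+\mse(\tau)\big)/\alpha,
\]
where $\mse(\tau)$ is the error of the denoiser in estimating $X_\rho$ from $X_\rho+\tau Z$. For BO AMP this error is $\mmse(\tau)$, and the iteration converges to the largest fixed point. The noiseless threshold is $\alpha_{\rm BO}=\sup_\tau\mmse(\tau)/\tau^2$.

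The denoiser of the $\ASPo$ algorithm of \cite{BLSKZ} can be written as
\[
z\mapsto z\,\Prob\big(|z+\xi\lambda Z'/\sqrt2|>\sqrt{2\lambda}\big),
\]
with $Z'$ standard normal. Its threshold, when both parameters are tuned at each step, is $\alpha_{\ASPo}=\sup_\tau\inf_{\lambda,\xi}\mse(\tau)/\tau^2\ge\alpha_{\rm BO}$.

Parametrize $\tau^2=e^{-v}/(2\Lambda)$. Up to an additive constant and the factor $\rho\Lambda$, the Bayesian replica potential \cite{KMSSZ}, in its mutual information form, is
\[
\psi_\rho(v)=\frac{I(X_\rho;X_\rho+\tau Z)}{\rho\Lambda}+\Delta e^v-cv .
\]
Scalar limits of the following type appear in \cite{RXZ,LBM,Takeuchi}. We prove the uniform version that we need.

\begin{proposition}\label{prop:bayes}
As $\rho\to0$, we have $\psi_\rho\to\psi$ locally uniformly, and
\[
\alpha_{\rm BO}\sim\alpha_{\ASPo}\sim2c_*\rho\log(1/\rho).
\]
If $c$ is regular, the fixed-point error of BO AMP divided by $\rho$ tends to $\E[X^2\one(|X|\le t_c)]$.
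\end{proposition}

\begin{IEEEproof}
Let $g_\rho(v)=e^v(\Delta+\mmse(\tau)/\rho)$. For a lower bound, reveal the amplitude $X$ to the estimator and put $s=X/\tau$. When $X_\rho\ne0$, the posterior odds of this event are $\frac\rho{1-\rho}e^{s^2/2+sZ}$. They tend to zero if $X^2<e^{-v}$. By Fatou's lemma, $\liminf g_\rho(v)\ge g(v)$ at continuity points of $g$.

For an upper bound fix $r>0$. Use the $\ASPo$ denoiser with threshold $q\tau$ and smoothing width $\tau/q$, where $q=(1+r)\sqrt{2\Lambda}$. Let $W=Z+Z'/q$. By Jensen's inequality, the error at the input $s\tau$, divided by $\tau^2$, is at most
\[
\E[Z^2\one(|s+W|>q)]+s^2\,\Prob(|s+W|\le q).
\]
This is $o(\rho)$ at $s=0$. For small $\rho$ it is at most $2+s^2\one(|s|\le(1+2r)\sqrt{2\Lambda})$ for every $s$. Hence, uniformly in $v$,
\begin{equation}
e^v\Big(\Delta+\frac{\mse(\tau)}\rho\Big)\le\frac{3}{2\Lambda}+(1+2r)^2g(v'),
\label{eq:asp}
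\end{equation}
where $v'=v-2\log(1+2r)$. The same bound holds for $g_\rho(v)$.

Letting $r\to0$, the two bounds give the claim on thresholds and show that $g_\rho\to g$ almost everywhere. The I-MMSE identity \cite{GSV} gives $\psi_\rho(v)+cv=\int_{-\infty}^vg_\rho$. Since $g_\rho(v)\le e^v(\Delta+\E X^2)$, dominated convergence yields $\psi_\rho\to\psi$.

The largest fixed point $\tau$ corresponds to the smallest solution $v$ of $g_\rho(v)=c$. This solution is at least $v_c-o(1)$ by \eqref{eq:asp}. For regular $c$, it is at most $v_c+o(1)$ by the lower bound. At this point $\mmse/\rho=ce^{-v}-\Delta$, and $g(v_c)=c$ identifies the limit.
\end{IEEEproof}

The $\ell_0$ landscape is thus the limit of the Bayesian potential, although no prior was used to define it. Without noise there are two regimes. If $c\ge c_*$, then $\psi$ is non-increasing, and for every fixed $\lambda$ the limiting profile is monotone in the number of false entries. If $c<c_*$, there are $v_1<v_2$ with $\psi(v_1)<\psi(v_2)$, while $\psi(u)\to-\infty$ as $u\to\infty$. For every small fixed $\lambda$, some sublevel set then contains supports with $f=0$ and with $f\approx ck(u-v_1)$, but none with $f\approx ck(u-v_2)$. This is a gap in the sense of \cite{OGP}, and it opens at the BO threshold to leading order.

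\section{Algorithm for annealed $\ell_0$ reconstruction}
\label{sec:alg}

A monotone profile does not exclude spurious local minima. For example, if $M\le N-k$, any $M$ false columns interpolate $\by$, and almost surely form a local minimum once $\lambda$ is small enough. We now show that slow annealing avoids all spurious minima above the threshold.

A \emph{move} adds or deletes one index. A support is \emph{$\gamma$-stable} at $u$ if no move lowers $\En_u$ by more than $\gamma$. A \emph{$\gamma$-annealed descent} is a sequence of penalties $\lambda_l=e^{-u_l}\to0$ and supports $S_l$ such that:
\begin{itemize}
\item $\lambda_0\ge\|\by\|^2$ and $S_0=\emptyset$, so that $S_0$ is stable at $u_0$;
\item $0<u_{l+1}-u_l\le\gamma$;
\item $S_{l+1}$ is reached from $S_l$ by finitely many moves that do not increase $\En_{u_{l+1}}$, and is $\gamma$-stable at $u_{l+1}$.
\end{itemize}
The moves may be chosen greedily, at random, or by an adversary who knows $\bxo$. A $\gamma$-annealed descent is also $\gamma'$-annealed for every $\gamma'>\gamma$.

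\begin{theorem}\label{thm:rec}
For every $\eps\in(0,1)$ there are $\gamma,C>0$ with the following property. Let $\sigma=0$, let $\bxo$ be any fixed signal with $1\le k<N$ non-zero entries, and put
\[
\kappa=\max_{t>0}\ t^{-2}\sum_{i}a_i^2\,\one(|a_i|\le t)\ \le k .
\]
Suppose that
\[
M\ge(2+\eps)\,\kappa\log(N/k)+Ck .
\]
Then, with probability at least $1-3e^{-\gamma M/8}$, every $\gamma$-annealed descent has $\bhx(S_l)=\bxo$ as soon as $\lambda_l\le\frac12\min_{i\in T}a_i^2$. If only moves that lower the energy by more than $\gamma$ are accepted, each stage takes at most $4k/\gamma$ moves.
\end{theorem}

With $\lambda_l=e^{-\gamma l}\|\by\|^2$, the number of stages is logarithmic in $\|\by\|^2/\min_{i\in T}a_i^2$. The algorithm uses neither $k$ nor the amplitude law. In the low-density limit, \eqref{eq:sup} gives $\limsup\kappa/k\le c_*$, so recovery is exact for every $c>c_*$. For Gaussian amplitudes this means about $0.428\,k\log(N/k)$ measurements, against $2k\log(N/k)$ for $\ell_1$ minimization.

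The next theorem describes what happens at lower rates or with noise.

\begin{theorem}\label{thm:stall}
Consider the low-density limit with $\Delta\ge0$ and regular $c$. Fix $\eps>0$ and $\underline u<v_c<\overline u$. There is $\gamma>0$ such that, with probability tending to one, every $\gamma$-annealed descent has the following properties.

(i) At the last stage with $u_l\le\underline u$, we have $f(S_l)\le\eps k$ and
\[
\tfrac1k\|\bhx(S_l)-\bxo\|^2\le\E[X^2\one(X^2\le e^{-\underline u})]+\eps .
\]

(ii) At every stage with $v_c\le u_l\le\overline u$, the set $S_l\cap T$ differs from $T_c=\{i\in T:|a_i|>t_c\}$ in at most $\eps k$ indices, and
\[
|f(S_l)-ck(u_l-v_c)|\le\eps k .
\]
\end{theorem}

By Proposition~\ref{prop:bayes}, the expectation in (i) tends to the normalized error of BO AMP as $\underline u\uparrow v_c$. By (ii), lowering $\lambda$ by any further fixed factor essentially adds only false entries, even if the moves are chosen with knowledge of $\bxo$.

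The proofs start with a description of stable supports on which the matrix is nearly an isometry. Estimates of this type are common in the analysis of greedy methods \cite{Zhang}.

\begin{lemma}\label{lem:stable}
Let $S$ be $\gamma$-stable at $u$, and put $\lambda=e^{-u}$ and $U=S\cup T_0$. Suppose that $\|\bF_U^\top\bF_U-I\|\le\delta$ with $\gamma\le\delta\le1/64$, and let $\lambda'=(1+2\sqrt\delta)^2\lambda$. Then
\begin{gather}
\frac{R(S)}{1+\delta}\le\sigma^2+\|\bhx(S)-\bxo\|^2\le\frac{\Sigma(\lambda')}{1-4\delta},\label{eq:a}\\
\En_u(S)\le\Phi(u)+11\sqrt\delta\,\Sigma(\lambda')/\lambda,\label{eq:b}\\
R(S\cap T)-R(S)\ge(1-\delta)^3\lambda f(S).\label{eq:c}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Write $t=\sqrt\lambda$ and $\bhx=\bhx(S)$. For $i\in U$ put $h_i=a_i-\hat x_i$, with $\hat x_0=0$. The residual is $\bF_U\bh$ and the middle term of \eqref{eq:a} is $\|\bh\|^2$, which proves the first inequality. Let $\bm z=\bF_U^\top\bF_U\bh$ and $\bm d=\bm z-\bh$. Then $\|\bm d\|\le\delta\|\bh\|$. For $i\in S$ we have $z_i=0$ and $d_i=\hat x_i-a_i$. For $i\in T\setminus S$ we have $a_i=z_i-d_i$.

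Adding $i$ lowers $R$ by at least $z_i^2/\|\bF_i\|^2$, and deleting $i$ raises it by at most $\hat x_i^2\|\bF_i\|^2$. Stability therefore gives
\begin{align*}
|z_i|&\le(1+\delta)t\quad\text{for }i\in T\setminus S,\\
|\hat x_i|&\ge(1-\delta)t\quad\text{for }i\in S.
\end{align*}
Call $i\in S\cup T$ \emph{bad} if $|d_i|>\sqrt\delta\,t$, and \emph{good} otherwise. We obtain three facts:
\begin{itemize}
\item a bad $i\in T\setminus S$ has $a_i^2\le4d_i^2/\delta$;
\item a good $i\in T\setminus S$ has $a_i^2\le\lambda'$;
\item a good $i\in S$ has $|a_i|\ge(1-2\sqrt\delta)t$.
\end{itemize}
Since $h_i^2=d_i^2$ on $S$, it follows that
\[
\|\bh\|^2\le\Sigma(\lambda')+4\|\bm d\|^2/\delta\le\Sigma(\lambda')+4\delta\|\bh\|^2 .
\]
This proves \eqref{eq:a}.

Using the true amplitudes on $S$ as a candidate fit gives $R(S)\le(1+\delta)m(S)$. Also $m(S)\le\|\bh\|^2$. By \eqref{eq:Y}, the quantity $\lambda(\En_u(S)-\Phi(u))$ is thus at most
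\[
\delta\|\bh\|^2+\sum_{i\in T\setminus S}(a_i^2-\lambda)_++\sum_{i\in S}(\lambda-a_i^2)_+ .
\]
A bad index contributes at most $4d_i^2/\delta$. A good index contributes only if $\lambda/2\le a_i^2\le\lambda'$, and then at most $5\sqrt\delta\lambda\le10\sqrt\delta a_i^2$. The total is at most $5\delta\|\bh\|^2+10\sqrt\delta\,\Sigma(\lambda')$, which gives \eqref{eq:b}.

By Pythagoras' theorem, the left side of \eqref{eq:c} equals $\|\bF(\bhx-\bhx(S\cap T))\|^2$. This is at least $(1-\delta)\sum_{i\in S\setminus T}\hat x_i^2$, and \eqref{eq:c} follows.
\end{IEEEproof}

The next lemma is where annealing is used. A stable support with few false entries must in fact have very few, and its energy is then nearly minimal. A small change of $\lambda$ does not supply enough energy to leave this class of supports.

\begin{lemma}\label{lem:track}
For every $\eps\in(0,1)$ and all sufficiently small $\gamma$, depending only on $\eps$, the following holds. Assume the event of Lemma~\ref{lem:good} with $n\ge k+2\mu$, and assume that
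\begin{equation}
\Sigma(\lambda)\le(1-\eps)\mu\lambda\quad\text{for all }\lambda\ge\lambda_* .
\label{eq:hyp}
\end{equation}
Put $\delta=8\sqrt{2\gamma/\eps}\le1/64$. In every $\gamma$-annealed descent, each stage with $\lambda_l\ge\lambda_*$ satisfies \eqref{eq:a} with this $\delta$, as well as
\begin{equation}
\zeta(S_l)\le2\gamma/\eps,\qquad \En_{u_l}(S_l)\le\Phi(u_l)+22\sqrt\delta\,\mu .
\label{eq:track}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Choose $\zeta_1>0$, depending only on $\eps$, so small that $\delta_1=8\sqrt{\zeta_1}\le1/64$ and
\[
\frac{(1+\delta_1)(1+2\sqrt{\delta_1})^2}{(1-4\delta_1)(1-\delta_1)^3}\cdot\frac{e^{\zeta_1}-1}{\zeta_1}\le\frac{1-\eps/2}{1-\eps}.
\]
Take $\gamma\le\eps\zeta_1/2$.

Let $S$ be $\gamma$-stable at a penalty $\lambda\ge\lambda_*$, with $\zeta=\zeta(S)\le\zeta_1$. By \eqref{eq:G2}, Lemma~\ref{lem:stable} applies with $\delta_1$. From \eqref{eq:c} and \eqref{eq:G1} we get $(1-\delta_1)^3\lambda f(S)\le(e^\zeta-1)R(S)$. Bounding $R(S)$ by \eqref{eq:a} and \eqref{eq:hyp} gives
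\[
\zeta-\gamma=f(S)/\mu\le(1-\eps/2)\,\zeta .
\]
Thus $\zeta\le2\gamma/\eps$, and Lemma~\ref{lem:stable} applies again with $\delta$. Since $\lambda'\le25\lambda/16$, this gives all the asserted bounds for $S$, and also $R(S)\le2\mu\lambda$.

It remains to prove $\zeta(S_l)\le\zeta_1$ by induction. This is clear for $S_0$. Suppose that it holds for $S_l$ and that $\lambda_{l+1}\ge\lambda_*$, and write $u=u_{l+1}$. Changing the penalty raises the energy of $S_l$ by at most $(e^\gamma-1)2\mu\le4\gamma\mu$. As $\Phi$ is non-decreasing,
\begin{equation}
\En_u(S_{l+1})\le\En_u(S_l)\le\Phi(u)+(22\sqrt\delta+4\gamma)\mu .
\label{eq:step}
\end{equation}
By \eqref{eq:hyp} we have $\Phi(u)\le k+\mu$. For small $\gamma$ the right side of \eqref{eq:step} is therefore at most $k+2\mu$, so $f=f(S_{l+1})\le n$. We may now use \eqref{eq:LB}. Since $\Phi'\le(1-\eps)\mu$ on $(-\infty,u]$, it gives
\[
\En_u(S_{l+1})\ge\Phi(u)+\eps f-12\sqrt\gamma\,\mu .
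\]
Comparing with \eqref{eq:step}, we find
\[
\zeta(S_{l+1})\le\gamma+(22\sqrt\delta+4\gamma+12\sqrt\gamma)/\eps,
\]
which is at most $\zeta_1$ for small $\gamma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rec}]
Take $\mu=(1+\eps/4)\kappa$ and $n=4k\ge k+2\mu$. Then \eqref{eq:hyp} holds for all $\lambda>0$, with $\eps/5$ in place of $\eps$. Choose $\gamma\le\min(\eps/12,2^{-8})$ small enough for Lemma~\ref{lem:track}, and set $C=64/\gamma^2$. The assumption on $M$ gives $n\le\gamma^2M/16$ and $\mu\le(1-2\gamma)M/(2\Lambda)$, so Lemma~\ref{lem:good} applies.

On its event, \eqref{eq:a} holds at every stage. If $\lambda_l\le\frac12\min_{i\in T}a_i^2$, then $\Sigma(\lambda_l')=0$ and hence $\bhx(S_l)=\bxo$. By \eqref{eq:step}, each stage begins with energy at most $4k$, which bounds the number of moves.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:stall}]
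Take $\mu=(1-2\gamma)M/(2\Lambda)$, and let $n$ be a large fixed multiple of $k$. We work on the events of Lemmas~\ref{lem:good} and~\ref{lem:false}. The symbol $o(1)$ denotes terms that vanish, uniformly over descents, in the low-density limit followed by $\gamma\to0$.

For any fixed $u_*<v_c$, \eqref{eq:sup} shows that \eqref{eq:hyp} holds with $\lambda_*=e^{-u_*}$ and a margin independent of small $\gamma$. Lemma~\ref{lem:track} therefore applies up to the last stage $l_*$ with $u_{l_*}\le u_*$. This stage exists with high probability because $\|\by\|^2\to\infty$, and it has $u_{l_*}\ge u_*-\gamma$. With $u_*=\underline u$, claim (i) follows from \eqref{eq:track}, \eqref{eq:a} and the right-continuity of $\lambda\mapsto\E[X^2\one(X^2\le\lambda)]$.

For (ii), note that $\psi$ decreases strictly on $(-\infty,v_c]$. By regularity we can choose $r>0$ such that $\psi$ increases strictly on $[v_c,v_c+2r]$, $cr<\eps/2$, and $\Prob(|\log X^2+v_c|\le2r)<\eps/2$. Next choose $\beta>0$ with
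\[
3\beta<\min\big\{\psi(v_c\pm r)-\psi(v_c),\ (1-e^{-r})\eps/2\big\}.
\]
Finally choose $u_*<v_c$ with $\psi(u_*)\le\psi(v_c)+\beta$, and put $K=\varphi(u_*)+c(\overline u-u_*)+1$.

We first bound the energy along the descent. By \eqref{eq:track}, $\En_{u_{l_*}}(S_{l_*})\le k(\varphi(u_*)+o(1))$. Whenever $|S_l|\le Kk$, Lemma~\ref{lem:false} and stability give
\[
e^{u_l}R(S_l)\le\frac{1+\gamma}{1-\gamma}\,ck .
\]
The next change of penalty then raises the energy by at most $(1+o(1))\,ck\,(u_{l+1}-u_l)$, and moves do not raise it. By induction, the support $S_{l_*}$ and every support $S$ visited at a later stage $l$ with $u_l\le\overline u$ satisfy
\[
\En_{u_l}(S)/k\le\varphi(u_*)+c(u_l-u_*)+o(1).
\]
This bound keeps $|S|\le Kk$, as the induction requires.

To each of these supports attach $v=u_l-f(S)/\mu-12\sqrt\gamma$. This number lies in a fixed bounded interval, and $f(S)/k=c(u_l-v)+o(1)$. Comparing the last display with \eqref{eq:LB} gives
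\begin{equation}
\psi(v)+Y_v(S)/k\le\psi(u_*)+o(1)\le\psi(v_c)+3\beta .
\label{eq:trap}
\end{equation}
By the choice of $\beta$, the value $v$ lies neither in $(-\infty,v_c-r]$ nor in $[v_c+r,v_c+2r]$. Initially $v<v_c$. A move changes $v$ by at most $1/\mu$, and a change of penalty changes it by at most $\gamma$. Both are less than $r$, so $|v-v_c|<r$ throughout. This proves the estimate on $f(S_l)$.

In this interval $\psi(v)\ge\psi(v_c)$, so \eqref{eq:trap} gives $Y_v(S)\le3\beta k$. An index at which $S\cap T$ and $T_c$ differ contributes at least $1-e^{-r}$ to $Y_v(S)$, unless $|\log a_i^2+v_c|\le2r$. There are at most $\eps k/2$ indices of each kind.
\end{IEEEproof}

\section{Conclusion}

At low density and for Gaussian matrices, the agreement between $\ell_0$ reconstruction and BO AMP observed in \cite{BLSKZ} is a property of the cost. Its energy landscape and the Bayesian potential have the same limit for every amplitude law of finite variance. Above the BO threshold, any slowly annealed descent recovers a noiseless signal exactly. At regular rates below it, or with noise, any such descent stalls in the first local minimum of the potential, as BO AMP does.

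Several questions remain open. The thresholds are matched only to leading order as $\rho\to0$, so our results do not determine the replica line of \cite{BLSKZ} at fixed density, where survey propagation may well outperform plain descent. Theorem~\ref{thm:stall} does not cover penalties so small that the support becomes much larger than $k$. The proofs also use rotational invariance, and it would be useful to know whether the same threshold holds for structured matrices.

\end{document}
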